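\documentclass[conference]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}
\newcommand{\Ing}{\operatorname{Ing}}
\newcommand{\cC}{\mathcal C}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\bX}{\mathbf X}
\newcommand{\bW}{\mathbf W}
\newcommand{\bS}{\mathbf S}
\newcommand{\Gam}{\overline{\Gamma}{}^{*}}
\newcommand{\ti}{\mathrm{ti}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\title{Copies of Two Imperfectly Correlated Bits\\ Generate the Almost Entropic Cone}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Copy programs give upper bounds on the supremum $M$ of the normalized violation of Ingleton's inequality. We ask how large a violation can occur inside the distributions that these programs build from one fixed seed. For two dependent bits, neither of which determines the other, the supremum is $M$ itself. In fact, the scaled entropy vectors of tuples of copies are dense in the almost entropic cone, in any number of variables. For an arbitrary finite seed we prove a dichotomy. Either all pairs of tuples in all copy extensions have extractable mutual information, and Ingleton's inequality always holds, or the density statement holds modulo modular vectors, and the copy extensions refute every false balanced information inequality. We determine which case occurs for pairs, for binary variables, and for Latin squares. We also show that no finite distribution attains $M$.
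\end{abstract}

\section{Introduction}

Non-Shannon information inequalities are usually proved by adjoining conditionally independent copies of some of the variables~\cite{ZY1998,DFZ2011}. A standard test of this method is the expression
\begin{equation}
\begin{aligned}
\Ing={}&I(A;B\mid C)+I(A;B\mid D)\\
&+I(C;D)-I(A;B),
\end{aligned}
\label{eq:ingleton}
\end{equation}
which is nonnegative for ranks of subspaces~\cite{Ingleton1971} but can be negative for entropies. We call $-\Ing/H(ABCD)$ the \emph{score} of four finite random variables and put
\begin{equation}
M=\sup_{H(ABCD)>0}\frac{-\Ing}{H(ABCD)}.
\label{eq:score}
\end{equation}

Copy programs gave the bound $M\le3/19$ of Dougherty, Freiling, and Zeger~\cite{DFZ2011} and the bound $M\le19/124$ of Chang~\cite{Chang2026}. Lower bounds have come from separate constructions. The work of Mat\'u\v{s} and Csirmaz~\cite{MC2016} and of Boston and Nan~\cite{BN2020} led to $M>0.0925$, and a further improvement by Riis is reported in~\cite{CC2026}.

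In the upper bounds, a program is run on an unknown distribution, and only the score of the four original variables is examined. We ask the reverse question. Fix the input $\bX$, called the \emph{seed}, run any copy program, and choose four tuples $A,B,C,D$ among the resulting variables. How large can their score be? Only copying and grouping are permitted. In particular, one may not apply functions to the variables.

Let $M(\bX)$ be the supremum of these scores, and let $\cC_n(\bX)$ be the closure of the scaled entropy vectors of $n$ such tuples. If $\bX$ consists of two dependent bits, neither of which determines the other, we obtain
\begin{equation}
M(\bX)=M,\qquad \cC_n(\bX)=\Gam_n\quad\text{for every }n,
\label{eq:result}
\end{equation}
where $\Gam_n$ is the whole almost entropic cone (Section~\ref{sec:encode}). Thus every false linear information inequality is refuted by a copy program run on this one seed.

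The variables of a general seed may carry private noise, which lowers the score. Define $M^{\ti}(\bX)$ like $M(\bX)$, but subtract from the denominator the entropy of each tuple given the other three. For every nonconstant finite seed we prove
\begin{equation}
M^{\ti}(\bX)\in\{0,M\}
\label{eq:zeroM}
\end{equation}
(Section~\ref{sec:dichotomy}). A single Ingleton violation in a copy extension, however small, forces the value $M$. Section~\ref{sec:classes} decides the alternative for three classes of seeds, and Section~\ref{sec:attain} shows that the supremum in~\eqref{eq:score} is not attained.

The closest earlier result is due to Csirmaz~\cite{Csirmaz2023}: if the mutual information of $A$ and $B$ is not extractable, then some $C,D$ give $\Ing<0$. The size of such violations is studied in~\cite{MR2026,CC2026}. In those works the pair $A,B$ is fixed and the auxiliary variables are arbitrary, whereas here every auxiliary variable must be a copy. Chan and Yeung~\cite{CY2002} showed that the coset distributions of all finite groups generate $\Gam_n$. Equation~\eqref{eq:result} obtains the same cone from one distribution and one operation. Distributions built from one pair by repeated copying occur in work on Sidorenko's conjecture~\cite{Szegedy2014}, and Manners~\cite{Manners2021} builds circuits from the analogous Cauchy--Schwarz steps. Alternatives resembling~\eqref{eq:zeroM} are known for secure computation~\cite{Kilian2000} and for partition functions~\cite{BG2005}, and our repeated observations and long chains parallel the thickening and stretching used for the latter. We know of no earlier treatment of $M(\bX)$ or $\cC_n(\bX)$.

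\section{Preliminaries}

All random variables are finite. The entropy vector of $W_1,\dots,W_n$ has coordinates $h_S=H(W_S)$ for $S\subseteq[n]$. The closure $\Gam_n$ of the set of these vectors is a convex cone~\cite{ZY1997}. A vector is \emph{modular} if $h_S=\sum_{i\in S}h_i$, and a linear expression is \emph{balanced} if it vanishes on modular vectors~\cite{Chan2003}. The expression $\Ing$ is balanced. The \emph{tight part} of $h$ is
\begin{equation}
h^{\ti}_S=h_S-\sum_{i\in S}\bigl(h_{[n]}-h_{[n]\setminus\{i\}}\bigr).
\label{eq:tight}
\end{equation}
This linear map annihilates modular vectors and preserves the value of every balanced expression. We use two results of Mat\'u\v{s} and Csirmaz~\cite[Theorem 1 and Lemma 3]{MC2016}: if $h\in\Gam_n$ and $0\le t\le h_i$, then
\begin{align}
h^{\ti}&\in\Gam_n,\label{eq:MC1}\\
\bigl(\min\{h_S,\,h_{S\cup\{i\}}-t\}\bigr)_S&\in\Gam_n.\label{eq:MC2}
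\end{align}

For a pair $(X,Y)$, join values $x$ and $y$ when $p(x,y)>0$, omitting values of probability zero. The components of this bipartite graph are the \emph{blocks}, and the block containing $(X,Y)$ is the common part $X\wedge Y$ of G\'acs and K\"orner~\cite{GK1973}. We identify a function with the partition that it induces. The classes of $f\wedge g$ are then obtained by chaining classes of $f$ and of $g$. The \emph{row} of $x$ is the conditional law $p_{Y\mid X}(\cdot\mid x)$.

The pair is \emph{extractable} if $X$ and $Y$ are independent given $X\wedge Y$, or equivalently if all rows within each block coincide. As observed in~\cite{HRSV2000}, an extractable pair $(A,B)$ satisfies $\Ing\ge0$ for all $C,D$. Indeed, for $E=A\wedge B$,
\begin{equation}
\begin{aligned}
I(A;B)&=H(E)\\
&\le H(E\mid C)+H(E\mid D)+I(C;D)\\
&\le I(A;B\mid C)+I(A;B\mid D)+I(C;D).
\end{aligned}
\label{eq:extract}
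\end{equation}

Let $O$ be the list of existing variables, and let $U$ and $Z$ be tuples from $O$. A \emph{copy of $U$ over $Z$} is a new tuple $F$ with
\begin{equation}
p(o,f)=p(o)\,p_{U\mid Z}(f\mid z).
\label{eq:copy}
\end{equation}
Its components may be used separately afterwards. We allow overlaps and repetitions in $U$ and $Z$. This adds no power, since only the distinct entries of $U$ outside $Z$ yield new variables, and the rest of $F$ repeats available ones. A \emph{copy program} is a finite sequence of such steps. Its output, including the seed, is a \emph{copy extension}.

The cone $\cC_n(\bX)\subseteq\Gam_n$ is the closure of the nonnegative multiples of the entropy vectors of $n$ tuples from a common copy extension of $\bX$. By continuity, $M(\bX)$ and $M^{\ti}(\bX)$ are the suprema of $-\Ing(h)/h_{ABCD}$ and $-\Ing(h)/h^{\ti}_{ABCD}$ over those $h\in\cC_4(\bX)$ for which the denominator is positive.

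\section{Copies over Functions}
\label{sec:functions}

A copy step conditions on a tuple of existing variables. We first show that, in the limit, one can also condition on certain functions of them.

Call $(\bX,\bW)$ a \emph{limit extension} of $\bX$ if its law is a limit of laws of $(\bX,\bW^{(t)})$, where $\bW^{(t)}$ is a list of tuples from a copy extension of $\bX$. The program may depend on $t$, but the length of the list and the alphabets of its entries may not.

On fixed alphabets, the right side of~\eqref{eq:copy} is continuous in $p$. This includes the points with $p(z)=0$, because that side never exceeds $p(z)$. The output law of a fixed program and all its entropies are therefore continuous in the law of the seed. Consequently, a limit extension of a limit extension is again a limit extension, and
\begin{equation}
\cC_n(\bW)\subseteq\cC_n(\bX)
\label{eq:monotone}
\end{equation}
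for every list $\bW$ of tuples from a limit extension of $\bX$. A program written for a sublist can also be run in the presence of further variables. Its new variables keep their conditional law given that sublist and are conditionally independent of the further variables. This property passes to limits as well.

Let $f$ be a function on the support of $\bX$. An \emph{$f$-resample} is a list $\bX'$ obtained from $\bX$ through the kernel
\[
P_f(x,x')=\Pr\bigl(\bX=x'\mid f(\bX)=f(x)\bigr).
\]
It has the same law as $\bX$. We call $f$ \emph{admissible} for $\bX$ if $(\bX,\bX')$ is a limit extension of $\bX$. By~\eqref{eq:copy}, every tuple from $\bX$ is admissible.

\begin{lemma}\label{lem:closure}
Let $U,W,W_1,\dots,W_n$ be tuples from $\bX$.
\begin{enumerate}
\item[(a)] The function $p_{W\mid U}(\cdot\mid U)$ is admissible.
\item[(b)] If $f$ and $g$ are admissible, so are $(f,g)$ and $f\wedge g$.
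\item[(c)] A function of $\bX$ that is admissible for a copy extension of $\bX$ is admissible for $\bX$.
\item[(d)] If $f$ is admissible, then $(H(W_S\mid f))_S\in\cC_n(\bX)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Denote the function by $f$. Let $\widehat W$ consist of $k$ successive copies of $W$ over $U$, and let $\bX'$ be a copy of $\bX$ over $\widehat W$. Then $\bX,f(\bX),\widehat W,f(\bX'),\bX'$ is a Markov chain. By the law of large numbers, $f(\bX)$ can be estimated from $\widehat W$ with error probability tending to zero as $k\to\infty$. The same estimator recovers $f(\bX')$. Hence $\Pr(f(\bX)=f(\bX'))\to1$, and the kernel from $\bX$ to $\bX'$ tends to $P_f$.

(b) Adjoin an $f$-resample $\bX'$ and a $g$-resample $\bX''$, independent given $\bX$. The law of $\bX$ given their values $x',x''$ is its law given $f=f(x')$ and $g=g(x'')$. A copy of $\bX$ over $(\bX',\bX'')$ is therefore an $(f,g)$-resample.

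For the common part we alternate the two resamplings, as in~\cite{BC1961}. This realizes the kernels $(P_fP_g)^k$. The chain $P_fP_g$ preserves the law of $\bX$, has a positive diagonal, and is irreducible on each class of $f\wedge g$. Its powers therefore tend to $P_{f\wedge g}$.

(c) Resample the extension and keep the entries that correspond to $\bX$.

(d) Adjoin an $f$-resample $\bX'$ and then $k$ copies of $\bX$ over $\bX'$. Given $f$, these copies are independent and have the conditional law of $\bX$. If $\widehat W_i$ collects the $k$ copies of $W_i$, then
\[
kH(W_S\mid f)\le H(\widehat W_S)\le kH(W_S\mid f)+H(f).
\]
Divide by $k$, let $k\to\infty$, and use~\eqref{eq:monotone}.
\end{proof}

\section{Integer Combinations of Log-Likelihoods}
\label{sec:linear}

Call a pair \emph{block-positive} if $p(x,y)>0$ whenever $x$ and $y$ lie in the same block.

\begin{lemma}\label{lem:positive}
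Every pair $(X,Y)$ has a copy extension containing a variable $Y^*$ such that $(X,Y^*)$ is block-positive. Two values of $X$ share a block for $Y^*$ exactly when they do so for $Y$, and the same is true for sharing a row.
\end{lemma}

\begin{proof}
Alternate copies produce a Markov chain $X,Y,X^1,Y^1,X^2,\dots$ in which consecutive variables have the given joint law. Let $G\phi=\mathbb E[\phi(X)\mid Y]$, as an operator from $L^2(p_X)$ to $L^2(p_Y)$. The transition matrix from $X$ to $X^1$ is $Q=G^*G$. It is reversible, has a positive diagonal, and has the blocks as its communicating classes. For large $k$, the matrix $Q^k$ is thus positive within blocks and zero between them. Take $Y^*=X^k$.

For $\phi_x=\mathbf 1_x/p(x)$, the functions $G\phi_x$ and $Q^k\phi_x$ are the densities of the old and new rows of $x$ with respect to the marginals. The statement about rows follows from $\ker(G^*G)^k=\ker G$.
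\end{proof}

Now let $(X,Y)$ be block-positive, and let $\mathcal Y$ be the alphabet of $Y$. Choose a reference value $y_c$ in each block $c$. For $x$ in block $c$, define $\ell(x)\in\mathbb R^{\mathcal Y}$ by
\[
\ell(x)_y=\log\frac{p(y\mid x)}{p(y_c\mid x)}\quad\text{for $y$ in block $c$},
\]
with all other coordinates zero. Within a block, $\ell(x)=\ell(x')$ exactly when the two rows coincide. Put
\begin{equation}
V_y=\{\ell(x):p(x,y)>0\},\qquad \eta=H(X\mid Y,\ell(X)).
\label{eq:V}
\end{equation}
Thus $|V_y|$ is the number of different rows in the block of $y$. Since $X$ and $Y$ are independent given the row of $X$, the number $\eta$ is the entropy of $X$ given its row.

For a nonempty finite index set $J$, the \emph{star} consists of $Y$ and copies $X_j$, $j\in J$, of $X$ over $Y$. Write $L_j=\ell(X_j)$ and $L=(L_j)_{j\in J}$. Given $Y=y$, the $L_j$ are independent and identically distributed, and $L$ has support $V_y^J$.

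For nonzero $\delta\in\mathbb Z^J$, let $E_\delta$ be the function of $(Y,L)$ that identifies $(y,l)$ with $(y',l')$ exactly when $y=y'$ and
\begin{equation}
l'_j=l_j+\delta_j a\quad(j\in J)
\label{eq:move}
\end{equation}
for some $a\in\mathbb R^{\mathcal Y}$. When $a\ne0$, we call the passage from $l$ to $l'$ within $V_y^J$ a \emph{$\delta$-move}.

\begin{lemma}\label{lem:linear}
For the star of a block-positive pair, all functions $(Y,\sum_j m_jL_j)$ with $m_j\in\mathbb Z$ and all functions $E_\delta$ are admissible.
\end{lemma}

\begin{proof}
For nonempty $I\subseteq J$, the conditional probability of $Y=y$ given $(x_j)_{j\in I}$ is proportional to
\[
p(y)^{1-|I|}\prod_{j\in I}p(y\mid x_j).
\]
Knowing this conditional law is equivalent to knowing the block and $\sum_{j\in I}\ell(x_j)$. By Lemma~\ref{lem:closure}(a) and (b), $(Y,\sum_{j\in I}L_j)$ is admissible.

For general coefficients, enlarge the star so that its index set is a disjoint union of sets $P_j,N_j$, $j\in J$, where $j\in P_j$ and $|P_j|=|N_j|=|m_j|+1$. Form $I$ by taking $m_j$ indices from $P_j$ when $m_j\ge0$, and $|m_j|$ indices from $N_j$ otherwise. Let $g$ be the admissible function consisting of $Y$, the sum $\sum_{i\in I}L_i$, and all sums $L_u+L_v$ with $u\in P_j$ and $v\in N_j$ for a common $j$.

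The pair sums determine $L_u-L_j$ for $u\in P_j$ and $L_v+L_j$ for $v\in N_j$. Hence $g$ determines $\sum_jm_jL_j$. Conversely, let $l,l'\in V_y^J$ satisfy $\sum_jm_j(l_j-l'_j)=0$. Extend $l$ by putting $l_j$ on $P_j$ and $l'_j$ on $N_j$, and extend $l'$ by the opposite assignment. The two extensions have the same value of $g$. It follows that
\[
g\wedge\bigl(Y,(L_j)_{j\in J}\bigr)=\Bigl(Y,\sum_jm_jL_j\Bigr),
\]
and Lemma~\ref{lem:closure}(b) and (c) apply. Finally, $E_\delta$ is equivalent to the list consisting of $Y$ and all $\delta_iL_j-\delta_jL_i$.
\end{proof}

\section{Encoding an Arbitrary Distribution}
\label{sec:encode}

In a block with two different rows, $L$ is a string of independent bits. We use the functions $E_\delta$ to condition this string on membership in a prescribed code. For a block-positive pair, put
\begin{equation}
\beta=\Pr(|V_Y|=2),\qquad \tau=\Pr(|V_Y|\ge3),
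\label{eq:betatau}
\end{equation}
and let $\varepsilon$ be the smallest positive value of $p(x\mid y)$.

\begin{lemma}\label{lem:encode}
Let $(X,Y)$ be block-positive. Let $Z_i:\Omega\to\cZ_i$, $i\in[n]$, be random variables on a finite uniform space with $|\Omega|\ge2$, and put $k=1+|\Omega|+\sum_i|\cZ_i|$. Then $\cC_n(X,Y)$ contains a vector with coordinates
\begin{equation}
\pi H(Z_S)+\theta_S+\eta\sum_{i\in S}|\cZ_i|,
\label{eq:encoded}
\end{equation}
where $\pi\ge\beta\varepsilon^k$ and $0\le\theta_S\le\tau k\log(1/\varepsilon)$.
\end{lemma}

\begin{proof}
Take the star indexed by the disjoint union $J=\{0\}\sqcup J'$, where $J'=\Omega\sqcup\cZ_1\sqcup\dots\sqcup\cZ_n$. The codeword $u^\omega\in\{0,1\}^{J'}$ is the indicator of $\{\omega,Z_1(\omega),\dots,Z_n(\omega)\}$. The codewords are distinct, and each has weight $n+1$.

For distinct codewords $u,u'$, let $I$ be the set of positions where they differ. Put $\delta_0=1$ and $\delta_j=(-1)^{u_j}$ for $j\in J'$, and obtain $\delta'$ from $\delta$ by setting the entries in $I$ to zero. The functions
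\begin{equation}
f_{u,u'}=(E_\delta\wedge E_{\delta'},\,L_0),\qquad
K=\bigwedge_{u\ne u'}f_{u,u'}
\label{eq:code}
\end{equation}
are admissible by Lemmas~\ref{lem:closure} and~\ref{lem:linear}. They all determine $Y$, so their classes can be computed separately for each $y$.

Suppose that $|V_y|=2$, and label its elements by $0$ and $1$. Describe $l\in V_y^J$ by a pair $(s,w)$, where $s$ is the label of $l_0$, and $w_j=1$ exactly when $l_j\ne l_0$. If $l_0$ and $l_j$ both change, their increments are equal when $w_j=0$ and opposite when $w_j=1$. Hence the only $\delta$-moves are between $(0,u)$ and $(1,u)$. The $\delta'$-moves join $(s,w)$ to $(1-s,w\oplus\mathbf 1_I)$ whenever $w$ agrees with $u$ outside $I$. One class of $E_\delta\wedge E_{\delta'}$ is therefore the path
\[
(0,u'),\quad(1,u),\quad(0,u),\quad(1,u'),
\]
and every other class is a single point or two points with different $s$. The classes of $f_{u,u'}$ with more than one point are thus $\{(s,u),(s,u')\}$ for $s=0,1$. Those of $K$ are
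\begin{equation}
\{(s,u^\omega):\omega\in\Omega\},\qquad s=0,1.
\label{eq:classes}
\end{equation}

The codewords have equal weight, so $\omega$ is conditionally uniform on each class~\eqref{eq:classes}. There the tuple $(L_j)_{j\in\cZ_i}$ is an injective function of $Z_i(\omega)$. Let $\pi$ be the total probability of these classes, over all $y$ with $|V_y|=2$. Then $\pi\ge\beta\varepsilon^k$. With $J_S=\bigsqcup_{i\in S}\cZ_i$, we obtain
\[
H(L_{J_S}\mid K)=\pi H(Z_S)+\theta_S,
\]
where $\theta_S$ is the contribution of the values $y$ with $|V_y|\ge3$. Its bound follows from $|V_y|\le1/\varepsilon$.

Given $(Y,L)$, the $X_j$ are independent, and the law of $X_j$ depends only on $(Y,L_j)$. Since $K$ is a function of $(Y,L)$ that determines $Y$,
\[
H(X_{J_S}\mid K)=H(L_{J_S}\mid K)+\eta|J_S|.
\]
Apply Lemma~\ref{lem:closure}(d) with $W_i=(X_j)_{j\in\cZ_i}$.
\end{proof}

This already proves~\eqref{eq:result}. Two dependent bits, neither of which determines the other, have one block and two different rows. After Lemma~\ref{lem:positive} we have $\beta=1$ and $\tau=\eta=0$, so~\eqref{eq:encoded} is a positive multiple of the entropy vector of $Z_1,\dots,Z_n$. Every distribution with rational probabilities has this form, and the entropy vectors of such distributions are dense in $\Gam_n$.

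\section{The Dichotomy}
\label{sec:dichotomy}

For larger alphabets we must make $\tau$ negligible in comparison with $\beta$. We allow one coordinate of the star to move only when many other coordinates can be shifted along a common direction. This is a rare event, and two available directions are much rarer than one.

\begin{lemma}\label{lem:thin}
Let $(X,Y)$ be block-positive and not extractable. Its limit extensions contain block-positive pairs of tuples $(\widetilde X_r,\widetilde Y_r)$ whose parameters satisfy $\beta_r>0$ for large $r$ and
\[
\tau_r/\beta_r\to0,\qquad \inf_r\varepsilon_r>0,\qquad \eta_r=\eta.
\]
\end{lemma}

\begin{proof}
Let $\mu_y$ be the law of $\ell(X)$ given $Y=y$. For $a\ne0$, put
\[
\begin{aligned}
V_{y,a}&=\{v\in V_y:v+a\in V_y\},\\
\rho(y,a)&=\mu_y(V_{y,a})\,\mu_y(V_{y,-a}).
\end{aligned}
\]
Only finitely many of the numbers $\rho(y,a)$ are positive. At least one is, because some $V_y$ has two distinct elements. Let $\rho$ be their maximum, and call $(y,a)$ \emph{dominant} if it attains $\rho$. For distinct nonzero $a,b$,
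\begin{equation}
\mu_y(V_{y,a}\cap V_{y,b})\,\mu_y(V_{y,-a}\cap V_{y,-b})<\rho.
\label{eq:two}
\end{equation}
Otherwise, since $\mu_y$ has full support on $V_y$, we would have $V_{y,a}=V_{y,b}\ne\varnothing$ and $V_{y,-a}=V_{y,-b}$. As $V_{y,-a}=V_{y,a}+a$, a nonempty finite set would then be invariant under translation by $a-b\ne0$.

Let $m$ be the largest positive integer such that $ma\in V_y-V_y$ for some dominant $(y,a)$, and fix a dominant pair $(y^*,a^*)$ with this property. On the star indexed by $0,\dots,2r$, put
\[
\begin{aligned}
\delta&=(m,1,\dots,1,-1,\dots,-1),\\
\delta'&=(0,1,\dots,1,-1,\dots,-1),
\end{aligned}
\]
where the last $2r$ entries include $r$ of each sign. The function
\[
K=(E_\delta\wedge E_{\delta'},\,L_1,\dots,L_{2r})
\]
is admissible. Its value specifies $Y,L_1,\dots,L_{2r}$ and a set $\Lambda\subseteq V_Y$ of possible values of $L_0$.

Let $\Delta$ be the random set of all $a\ne0$ such that $L_j+\delta_ja\in V_Y$ for $1\le j\le2r$. By independence and~\eqref{eq:two},
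\begin{equation}
\begin{aligned}
\Pr(a\in\Delta\mid Y=y)&=\rho(y,a)^r,\\
\Pr(|\Delta|\ge2)&=o(\rho^r).
\end{aligned}
\label{eq:rare}
\end{equation}
If $\Delta=\varnothing$, no move is available and $|\Lambda|=1$. If $\Delta=\{a\}$, any sequence of $\delta$-moves and $\delta'$-moves takes the last $2r$ coordinates back and forth between just two positions. An outward move adds $0$ or $ma$ to coordinate $0$, and a return move adds $0$ or $-ma$. Each choice is available whenever that coordinate stays in $V_Y$. Hence $\Lambda$ is the maximal arithmetic progression with difference $ma$ in $V_Y$ that contains $L_0$.

For dominant $(y,a)$, the choice of $m$ gives $2ma\notin V_y-V_y$, so this progression has at most two elements. It has exactly two when $Y=y^*$, $\Delta=\{a^*\}$, and $L_0\in V_{y^*,ma^*}$. Given $Y$, the variable $L_0$ is independent of $\Delta$. Thus~\eqref{eq:rare} gives, for some $c>0$ and all large $r$,
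\begin{equation}
\Pr(|\Lambda|=2)\ge c\rho^r,\qquad \Pr(|\Lambda|\ge3)=o(\rho^r).
\label{eq:sizes}
\end{equation}

Adjoin a $K$-resample $\bS'$ of the star and a copy $Y'$ of $Y$ over $X_0$. Define
\[
\widetilde X_r=(\bS',X_0),\qquad \widetilde Y_r=(\bS',Y').
\]
A value of $\bS'$ determines $y$ and $\Lambda$. Given this value, the probability of $(X_0,Y')=(x,y')$ is proportional to
\begin{equation}
\mathbf 1[\ell(x)\in\Lambda]\;p(x\mid y)\,p(y'\mid x).
\label{eq:newpair}
\end{equation}
All possible $x$ and $y'$ lie in the block of $y$. The new pair is therefore block-positive, and its blocks are the values of $\bS'$. Within such a block, the row of $x$ is equivalent to $\ell(x)$, so there are $|\Lambda|$ different rows. Now~\eqref{eq:sizes} gives the claims about $\beta_r$ and $\tau_r$. Also $\eta_r=H(X_0\mid K,L_0)=\eta$. Finally, the sum of~\eqref{eq:newpair} over $x$ is at most $1$. Hence $\varepsilon_r$ is at least the smallest positive product $p(x\mid y)p(y'\mid x)$, which does not depend on $r$.
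\end{proof}

\begin{theorem}\label{thm:universal}
Let $(X,Y)$ be a finite pair that is not extractable. For every $n$ and every $h\in\Gam_n$, there are $g^{(t)}\in\cC_n(X,Y)$ and modular vectors $d^{(t)}$ with $g^{(t)}-d^{(t)}\to h$. If, in addition, distinct values of $X$ have distinct rows, then
\[
\cC_n(X,Y)=\Gam_n\quad\text{and}\quad M(X,Y)=M.
\]
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:positive} and~\eqref{eq:monotone}, we may assume that the pair is block-positive. By density, it suffices to treat the entropy vector of fixed $Z_1,\dots,Z_n$ as in Lemma~\ref{lem:encode}. Apply that lemma to the pairs of Lemma~\ref{lem:thin} and divide~\eqref{eq:encoded} by $\pi$. The resulting vectors lie in $\cC_n(X,Y)$ by~\eqref{eq:monotone}, and
\[
\frac{\theta_S}{\pi}\le\frac{\tau_r}{\beta_r}\cdot\frac{k\log(1/\varepsilon_r)}{\varepsilon_r^k}\longrightarrow0.
\]
The last term of~\eqref{eq:encoded} is modular. It vanishes when the rows are distinct, since then $\eta=0$.
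\end{proof}

Call a seed \emph{tame} if every pair of tuples in every copy extension is extractable.

\begin{theorem}\label{thm:dichotomy}
Let $\bX$ be a nonconstant finite seed. If it is tame, then $M(\bX)=M^{\ti}(\bX)=0$. Moreover, the following are equivalent.
\begin{enumerate}
\item[(i)] The seed is not tame.
\item[(ii)] For every $n$, the tight parts of the vectors in $\cC_n(\bX)$ are dense among the tight parts of the vectors in $\Gam_n$.
\item[(iii)] Every balanced linear inequality that holds for all tuples in all copy extensions of $\bX$ holds for all finite random variables.
\item[(iv)] $M^{\ti}(\bX)=M$.
\item[(v)] Four tuples in some copy extension have $\Ing<0$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a tame seed, \eqref{eq:extract} gives $\Ing\ge0$ throughout, and $A=B=C=D=\bX$ gives the value zero. This proves the first assertion and shows that (v) implies (i). Under (i), apply Theorem~\ref{thm:universal} to a pair of tuples that is not extractable and take tight parts. This gives (ii).

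Balanced expressions depend only on the tight part, so (ii) implies (iii). By~\eqref{eq:MC1}, we always have $M^{\ti}(\bX)\le M$. Every entropy vector with $\Ing<0$ satisfies $0<h^{\ti}_{ABCD}\le h_{ABCD}$, so passing to its tight part does not lower its score. Hence (ii) implies (iv). Each of (iii) and (iv) implies (v), because $\Ing$ is balanced and $M>0$.
\end{proof}

\section{Three Classes of Seeds}
\label{sec:classes}

Call a list of nonconstant bits \emph{affine} if there are independent bits $B_1,\dots,B_d$ such that each member, up to complementation, is either one of the $B_j$ or a sum modulo $2$ of unbiased $B_j$. The seed of a Latin square consists of a uniform row, an independent uniform column, and the entry in that cell. Table~\ref{tab:seeds} summarizes the results of this section.

\begin{table}[ht]
\caption{The dichotomy for three classes of finite seeds}
\label{tab:seeds}
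\centering
\begin{tabular}{@{}lll@{}}
\toprule
Seed & Tame exactly when & Otherwise\\
\midrule
Two variables & extractable & $M^{\ti}(\bX)=M$\\
Nonconstant bits & affine & $M(\bX)=M$\\
Latin square & relabeled abelian group & $M^{\ti}(\bX)=M$\\
\bottomrule
\end{tabular}
\end{table}

\begin{proposition}\label{prop:classes}
A pair is tame exactly when it is extractable. A list of nonconstant bits is tame exactly when it is affine, and otherwise $\cC_n(\bX)=\Gam_n$ for every $n$. The seed of a Latin square is tame exactly when its rows, columns, and entries can be relabeled to give the table of an abelian group.
\end{proposition}

\begin{proof}
We first check tameness. Call a set of variables a \emph{cluster} if they are mutually independent given some variable $E$ that is a function of each of them. Each seed claimed to be tame splits into independent parts of two kinds: clusters, and, after relabeling, uniform distributions on subgroups of products of finite abelian groups.

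A copy step acts on independent parts separately. It enlarges a cluster that meets the conditioning tuple, and produces a new independent cluster from one that does not. It turns the uniform distribution on a subgroup into the uniform distribution on a fibre product, which is again a subgroup. The splitting therefore persists in all copy extensions. Two nonempty tuples in a cluster are independent given $E$ and their shared variables. For a pair that is uniform on a subgroup $H\subseteq G_1\times G_2$, the blocks are the cosets of $(H\cap G_1)\times(H\cap G_2)$ in $H$. Both kinds of pairs are thus extractable, and so are their independent products.

The converse for pairs is immediate. For bits, suppose first that some $X_i$ is neither independent of nor determined by some tuple $X_S$. Then $(X_i,X_S)$ has one block and two different rows. The seed is not tame, and Theorem~\ref{thm:universal} gives $\cC_n(\bX)=\Gam_n$.

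If there is no such $X_i$, choose a maximal independent sublist $B_1,\dots,B_d$. Each $X_i$ is then a function of $B_I$ for some minimal nonempty set $I$. If $|I|=1$, it is a $B_j$ or its complement. If $|I|\ge2$ and $j\in I$, then $X_i$ is independent of $B_{I\setminus\{j\}}$, so it changes with $B_j$ for every value of $B_{I\setminus\{j\}}$. Up to complementation, $X_i$ is therefore the parity of $B_I$. The same independence forces each of these $B_j$ to be unbiased. Hence the seed is affine.

For a tame Latin square, relabel it so that its operation has a two-sided identity $1$. Name the seed variables $x,y,z$, where $z=xy$, and run the program
\begin{equation}
\texttt{rs=xy:z; tu=ry:xs; v=x:rtyu}.
\label{eq:latin}
\end{equation}
As in~\cite{Chang2026}, each step lists the new variables, their sources, and the conditioning tuple. After the first step, the pair $((x,r),(y,s))$ is supported on all solutions of $xy=rs$. Its blocks must be complete bipartite graphs. Thus
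\[
xy=rs,\ \ xy'=rs',\ \ x'y=r's\quad\Longrightarrow\quad x'y'=r's',
\]
which is the classical quadrangle criterion. Substituting $(x,r)=(b,1)$, $(y,s)=(1,b)$, $(y',s')=(c,bc)$, and $(x',r')=(ab,a)$ gives $(ab)c=a(bc)$. The square is therefore a group table.

After the second step, $x,y,s,u$ are independent and uniform, and $xu=ts$. Hence $(x,r,t,y,u)$ is supported on all solutions of
\[
x\,uy^{-1}x^{-1}=tr^{-1}.
\]
After the third step, the pair $((x,v),(y,u))$ is consequently supported on exactly those values for which $x^{-1}v$ commutes with $uy^{-1}$. The values with $v=x$ and those with $u=y$ are adjacent to the entire opposite side, so there is only one block. Extractability makes this block complete, and the group is abelian.
\end{proof}

All pairs of tuples in the seed of a Latin square are extractable. Tameness therefore cannot be tested by examining pairs in the seed alone.

\section{The Supremum Is Not Attained}
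\label{sec:attain}

Copy programs approach $M$, but none reaches it, because no finite distribution does. The four-atom conjecture of~\cite{DFZ2011} proposed a particular maximizer. The reduction used in~\cite{MC2016} to refute it, followed by one copy step, excludes every other candidate.

\begin{proposition}\label{prop:attain}
Any four finite random variables with $H(ABCD)>0$ satisfy $-\Ing<M\,H(ABCD)$.
\end{proposition}

\begin{proof}
Put $\Phi=h_{ABC}+h_{ABD}+h_{CD}-2h_{ABCD}$. We first record the reduction of~\cite{MC2016} in the form
\begin{equation}
-\Ing\le M\Phi\qquad\text{whenever }\Ing<0.
\label{eq:Phi}
\end{equation}
Both sides are balanced, so by~\eqref{eq:MC1} we may replace $h$ by its tight part. All triples then have the value $h_{ABCD}$, and $\Phi=h_{CD}$. Let $t=h_{BCD}-h_{CD}=I(A;B\mid CD)$, so that $0\le t\le h_B$. The identity
\[
\begin{aligned}
\Ing={}&I(A;B\mid CD)+I(B;D\mid A)\\
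&+I(C;D\mid B)-I(B;D\mid AC)
\end{aligned}
\]
gives $h_{ABC}-h_{AC}\ge t$. Symmetry gives $h_{ABD}-h_{AD}\ge t$, and submodularity gives $h_{AB}-h_A\ge t$. Apply~\eqref{eq:MC2} at the variable $B$. The coordinates $A,AC,AD,CD$ are unchanged, and every coordinate containing $B$ decreases by $t$. The new vector lies in $\Gam_4$, has the same value of $\Ing$, and has top coordinate $\Phi$. This proves~\eqref{eq:Phi}.

Suppose that a distribution $p$ has score $M$, and recall that $0<M<1$. Since $\Phi\le h_{ABCD}$, equality holds in~\eqref{eq:Phi} and $\Phi=h_{ABCD}$. In particular, $D$ is a function of $ABC$. It is not a function of $AB$, because $\Ing<0$ and
\[
\begin{aligned}
\Ing={}&I(C;D\mid A)+I(C;D\mid B)\\
&+I(A;B\mid CD)-I(C;D\mid AB).
\end{aligned}
\]
Let $q$ be the law of $(A,B,C,D')$, where $D'$ is a copy of $D$ over $AB$. By these two facts, $q$ assigns some mass $c>0$ to points outside the support of $p$.

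The mixture $(1-\lambda)p+\lambda q$ has the same $ABC$ and $ABD$ marginals as $p$. The only terms of $-\Ing-M\Phi$ that vary with $\lambda$ are therefore
\[
(1-M)h_{CD}+2Mh_{ABCD}.
\]
As $\lambda\to0$, concavity bounds any decrease of $h_{CD}$ by $O(\lambda)$, while $h_{ABCD}$ increases by $c\lambda\log(1/\lambda)+O(\lambda)$. For small $\lambda>0$, the mixture has $\Ing<0$ and violates~\eqref{eq:Phi}, a contradiction.
\end{proof}

\section{Discussion}

The passage to tight parts in Theorem~\ref{thm:dichotomy} cannot be omitted. Take two bits as in~\eqref{eq:result} and append to each, as part of the same variable, its own independent string of $s\ge1$ uniform bits. Every variable of every copy extension then has its own independent string. Suppose that four tuples involve $k$ distinct variables. The strings contribute $ks$ bits to the joint entropy and a nonnegative amount to $\Ing$, while the other components have joint entropy at most $k$ bits. Hence $0<M(\bX)\le M/(1+s)$, although $M^{\ti}(\bX)=M$.

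Our programs arise from several nested limits, and we have not bounded their length. They give no new numerical bound on $M$. It would be useful to know how the best score obtainable from two bits grows with the number of steps. We also leave open whether tameness is decidable for arbitrary seeds with rational probabilities. For pairs, tameness says that every block has rank one, which is the tractability condition of~\cite{BG2005}. The criteria for counting constraint satisfaction problems are therefore a natural place to look for a general test.

\end{document}
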